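# Clipped Private Metropolis–Hastings Concentrates at the Fourth-Root Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentially private (DP) Markov chain Monte Carlo algorithms such as DP-penalty and DP-HMC bound the sensitivity of their acceptance test by clipping the log-likelihood ratio of each data point. Their convergence proofs assume that this clipping is never active, and experiments have suggested that a little clipping is harmless. We ask how wide the distribution sampled by the clipped chain is. For exponential families with at least two parameters and $n$ data points, we prove under a transversality condition that random-walk DP-penalty with the standard step size samples an asymptotically Gaussian distribution of width $n^{-1/4}$. The posterior has width $n^{-1/2}$. We give the centre and covariance of the limit explicitly. For every clip bound, the condition holds on an open dense set of data densities, and it holds in well-specified models with arbitrarily little clipping. Concentration at rate $n^{-1/2}$ survives for symmetric data and is restored by coordinatewise proposals. The same mechanism freezes DP-HMC on a cone of starting points.

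## 1 Introduction

Differentially private (DP) Markov chain Monte Carlo aims to quantify posterior uncertainty without exposing individual data points. The DP-penalty algorithm of Yıldırım and Ermiş [17] adds noise to the Metropolis–Hastings test and corrects for it with the penalty method [2]. Räisä, Koskela and Honkela [13] combined this test with noisy Hamiltonian dynamics to obtain DP-HMC, and Zhang and Zhang [18] gave a minibatch algorithm. All three are exact when the log-likelihood ratios are suitably bounded.

In other models the ratios are clipped [7, 13]. Räisä et al. found little effect in two models when fewer than 20% of the ratios were clipped, and tuned their algorithms by this rule. We know of no theoretical description of what the clipped chain samples. More is known about gradient clipping in optimisation. It introduces a bias [9] that is benign under symmetry [3], and in generalised linear models it amounts to Huberising the loss [14]. By analogy, one would expect a shifted posterior of the usual width.

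This expectation fails from two dimensions on. The clipped test compares the current point with a Huber location of the data projected on the proposed direction, and in general no point matches these locations in every direction. Nearly every proposal is then accepted or rejected almost deterministically, so the step size sets the spread of the chain. The obstruction resembles the absence of a majority equilibrium in asymmetric spatial voting [12], for which Ferejohn, McKelvey and Packel [6] studied invariant distributions of chains of votes.

Our main contribution is a limit theorem at the scale $n^{-1/4}$, together with a proof that this behaviour is generic. Its last step is the classical Ornstein–Uhlenbeck approximation for algorithms with a constant step size [4, 11, 16]. The new steps are the reduction of the acceptance test to a convex $L^1$ problem on the sphere, a global drift bound, and the genericity argument. Linear fits to directional robust estimates appear, in the supremum norm, in mean estimation [1].

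## 2 Background

Section 2.1 describes the algorithms, Section 2.2 states our assumptions, and Section 2.3 collects the results we use from the literature. We write $|\cdot|$ for the Euclidean norm, $S$ for the unit sphere of $\mathbb R^d$, and $\omega$ for the uniform distribution on $S$. Positive constants $c,C$ may change between lines. They never depend on $n$, the state of the chain or the sample.

### 2.1 The Clipped Acceptance Test

Let $\operatorname{clip}_b(z)=z\min\{1,b/|z|\}$, and fix a clip bound $b>0$. Following [13], set
$$
\lambda(\theta,\theta')=\sum_{i=1}^n\operatorname{clip}_{b|\theta'-\theta|}\left(\ln\frac{p(x_i\mid\theta')}{p(x_i\mid\theta)}\right)+\ln\frac{p(\theta')}{p(\theta)},
\qquad \sigma=2\tau b|\theta'-\theta|.
$$
DP-penalty proposes $\theta'=\theta+hZ$ with $Z\sim\mathcal N(0,I)$, and accepts if
$$
\ln U<\lambda(\theta,\theta')+\sigma N-\tfrac12\sigma^2, \tag{1}
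$$
where $U\sim\mathrm{Unif}(0,1)$ and $N\sim\mathcal N(0,1)$ are independent. We denote its Markov kernel by $Q_n$. We write $Z=Ru$, where $R=|Z|$ is independent of $u\sim\omega$, and put $\kappa=\mathbb ER$.

We assume $h=h_n\le1$ and $\tau h=O(1)$, which keeps the noise in (1) of bounded order. The privacy bound for $k$ iterations depends only on $k/(2\tau^2)$ [13]. The standard tuning $h\asymp n^{-1/2}$, $\tau\asymp n^{1/2}$ therefore allows $k\asymp n$ iterations on a fixed budget.

DP-HMC proposes by $L$ leapfrog steps of size $\eta$ with mass matrix $M$, starting from a momentum $p\sim\mathcal N(0,M)$. Each momentum update uses the force
$$
g(\theta)=\sum_{i=1}^n\operatorname{clip}_{b_g}(\nabla\ln p(x_i\mid\theta))+\nabla\ln p(\theta)
$$
plus fresh $\mathcal N(0,4b_g^2\tau_g^2I)$ noise. The decrease of the kinetic energy $\frac12p^TM^{-1}p$ is added to the right side of (1).

### 2.2 Exponential Families and Huber Locations

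We consider natural exponential families $p(x\mid\theta)=\exp(\theta\cdot x-A(\theta))$, $\theta\in\mathbb R^d$, where $x$ is the sufficient statistic. The data are i.i.d. from a distribution $P$, which need not belong to the model. For $u\in S$ and $s\in\mathbb R$, let
$$
\psi(u,s)=\mathbb E_P\operatorname{clip}_b(u\cdot x-s).
$$
We make two assumptions throughout.

**(A1)** $0\prec\nabla^2A\preceq CI$, and $\ln p(\theta)+\beta A(\theta)$ is Lipschitz for some $\beta\ge0$.

**(A2)** $P(|u\cdot x-s|<b)>0$ whenever $\psi(u,s)=0$.

Assumption (A1) covers Gaussian location models and minimal families with bounded statistics, with conjugate or log-Lipschitz priors. Assumption (A2) can fail only if an empty slab of width $2b$ splits $P$ into equal halves. It thus holds if $P$ has a positive density or an atom of mass above $1/2$.

**Lemma 2.1.** *For each $u$, the function $\psi(u,\cdot)$ has a unique zero $H(u)$. The function $H$ is odd and continuous, and*
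$$
\operatorname{sign}(H(u)-s)\,\psi(u,s)\ge c\min\{1,|H(u)-s|\}.
$$

*Proof.* See Appendix A. ∎

The number $H(u)$ is the Huber location [8] of $u\cdot x$. We call $H$ *linear* if $H(u)=u\cdot m$ for some $m$. This holds when $d=1$ and when $P$ is centrally symmetric.

### 2.3 Limit Theorems

Let $\psi_n$ be the empirical version of $\psi$, and let $D_n=\sup_{u,s}|\psi_n-\psi|$. Since $\operatorname{clip}_b(z)=-b+\int_{-b}^b1\{z>t\}\,dt$, the uniform deviation bounds for half-spaces [15] give
$$
D_n=O_P(n^{-1/2}),\qquad D_n=O\big(\sqrt{\ln n/n}\big)\ \text{almost surely}. \tag{2}
$$

**Lemma 2.2.** *Let a Markov kernel $Q$ on $\mathbb R^d$ dominate a kernel with a continuous positive density. Suppose $QV-V\le-f+a$, where $V,f\ge0$ are continuous and $a$ is a constant with $\liminf_{|\theta|\to\infty}f(\theta)>a$. Then $Q$ has a unique invariant distribution $\pi$, the chain converges to it from every starting point, and $\int f\,d\pi\le a$.*

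*Proof.* The chain is irreducible and aperiodic, and compact sets are small. Apply [10, Theorems 11.3.4, 13.3.3 and 14.3.7]. ∎

**Lemma 2.3.** *Let the eigenvalues of $B$ have positive real parts, and let $\mathcal Lf(z)=-Bz\cdot\nabla f(z)+\frac14\Delta f(z)$. If a probability measure $\nu$ satisfies $\int\mathcal Lf\,d\nu=0$ for all $f\in C_c^\infty$, then $\nu=\mathcal N(0,\Sigma)$, where $B\Sigma+\Sigma B^T=\frac12I$.*

*Proof.* By Echeverría's theorem [5, Theorem 4.9.17], $\nu$ is stationary for the Ornstein–Uhlenbeck process generated by $\mathcal L$. ∎

## 3 The Clipped Chain

We first identify the point around which the chain settles.

**Definition 3.1.** A *centre* of an odd continuous function $H$ on $S$ is a minimiser $m_*$ of the coercive convex function
$$
\Phi(m)=\int_S|H(u)-u\cdot m|\,\omega(du).
$$
Its *residual* is $G(u)=H(u)-u\cdot m_*$. For $d\ge2$, we call $H$ *regular* if, for some centre, $G$ is $C^1$ near its zero set $\mathcal Z$ and the spherical gradient $\nabla_SG$ does not vanish on $\mathcal Z$.

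A linear $H$ has $G=0$, so it is not regular. Define
$$
v(y)=\int_Su\,1\{G(u)>u\cdot y\}\,\omega(du),
$$
and, for regular $H$,
$$
K=\frac1{\operatorname{area}(S)}\int_{\mathcal Z}\frac{uu^T}{|\nabla_SG(u)|}\,\mathcal H^{d-2}(du),
$$
where $\mathcal H^{d-2}$ is Hausdorff measure.

**Lemma 3.2.** *Let $H$ be regular. Then:*

1. *$K$ is positive definite, and $v(y)=-Ky+o(|y|)$ as $y\to0$.*
2. *$y\cdot v(y/2)\le-c\min\{|y|^2,|y|\}$ for all $y$, and the centre is unique.*
3. *$\omega(|G(u)-u\cdot y|\le t)\le Ct$ for all $t>0$ and $|y|\le c$.*
4. *If odd continuous functions $H_j$ converge to $H$ uniformly, and in $C^1$ near $\mathcal Z$, then they are eventually regular and their centres converge to $m_*$.*

*Proof.* See Appendix A. ∎

In the results on DP-penalty we assume that $m_*=\nabla A(\theta_*)$ for some $\theta_*$. This is automatic in the Gaussian model. Put
$$
V(\theta)=A(\theta)-A(\theta_*)-m_*\cdot(\theta-\theta_*),\qquad y=\nabla V(\theta),\qquad J=\nabla^2A(\theta_*).
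$$
Convexity and $J\succ0$ give $V\ge0$ and
$$
|y|\ge c\min\{1,|\theta-\theta_*|\}. \tag{3}
$$

Let $\chi$ be the indicator of acceptance. The next lemma shows that $\chi$ is essentially determined by the direction of the proposal. The error is measured by
$$
\gamma=h+\frac1{nh}+D_n,\qquad W=C_0\Big(1+R+|N|+\frac{|\ln U|}{R}\Big).
$$
The variable $W$ is independent of $u$, and $\mathbb E[RW]<\infty$. For $d\ge2$ we have $\mathbb E[1/R]<\infty$, so $\mathbb E[RW^2]$ and $\mathbb E[(1+R^2)W]$ are also finite.

**Lemma 3.3.** *If $C_0$ is large enough, then $\chi=1\{G(u)>u\cdot y\}$ whenever $\gamma W<\min\{1,|G(u)-u\cdot y|\}$.*

*Proof.* Let $s=(A(\theta')-A(\theta))/(hR)$. The log-likelihood ratio of $x$ is $hR(u\cdot x-s)$, so the clipped sum equals $nhR\,\psi_n(u,s)$. By (A1) and the boundedness of $H$, the log prior ratio is $-\beta hR(s-H(u))+O(hR)$. Dividing (1) by $nhR$ shows that $\chi=1$ exactly when
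$$
\psi(u,s)+\frac\beta n(H(u)-s)+E>0, \tag{4}
$$
where
$$
|E|\le D_n+\frac Cn+\frac{|\ln U|}{nhR}+\frac{2\tau b|N|}n+\frac{2\tau^2b^2hR}n\le\frac{C\gamma W}{C_0}.
$$
We have $G(u)-u\cdot y=H(u)-u\cdot\nabla A(\theta)$. By (A1), this differs from $H(u)-s$ by at most $ChR\le C\gamma W/C_0$.

Under the hypothesis, and for large $C_0$, the number $H(u)-s$ therefore has the sign of $G(u)-u\cdot y$ and modulus at least $\gamma W/2$. By Lemma 2.1, the sum of the first two terms of (4) has the same sign and modulus at least $c\gamma W/2>|E|$. ∎

**Lemma 3.4.** *For every $\theta$,*
$$
Q_nV(\theta)-V(\theta)\le h\Big(\kappa\,y\cdot v(y/2)+2\gamma\,\mathbb E\big[RW\,\omega(|G|\le\gamma W)\big]+C\gamma|y|+Ch\Big).
$$

*Proof.* Write $a=u\cdot y$ and $t=\gamma W$. By (A1), the left side is at most $h\,\mathbb E[Ra\chi]+Ch^2$. We claim that
$$
a\big(\chi-1\{G>a/2\}\big)\le2t\,1\{|G|\le t\}+t|y|. \tag{5}
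$$
This is clear for $t\ge1$, so let $t<1$. The left side is positive in only two cases:

- $a>0$, $\chi=1$ and $G\le a/2$;
- $a<0$, $\chi=0$ and $G>a/2$.

In both cases $\chi\ne1\{G>a\}$, so $|G-a|\le t$ by Lemma 3.3. Hence $G\in[a-t,a/2]$ in the first case and $G\in(a/2,a+t]$ in the second. Either inclusion forces $|a|\le2t$ and $|G|\le t$, which proves (5). Multiply (5) by $R$ and take expectations, integrating over $u$ first. ∎

We can now prove the main result.

**Theorem 3.5.** *Let $H$ be regular, and let $h\to0$ and $n^{2/3}h\to\infty$. Let $\Sigma\succ0$ solve*
$$
\kappa\,(KJ\Sigma+\Sigma JK)=\tfrac12I.
$$
*For almost every data sequence, the following hold.*

1. *For large $n$, clipped DP-penalty has a unique invariant distribution $\pi_n$, and converges to it from every starting point.*
2. *If $\theta\sim\pi_n$, then $(\theta-\theta_*)/\sqrt h$ converges in distribution to $\mathcal N(0,\Sigma)$. The stationary acceptance rate converges to $1/2$.*
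3. *If $\theta_0$ is fixed and $\liminf kh^2>0$, then the empirical distribution of $(\theta_j-\theta_*)/\sqrt h$, $0\le j<k$, converges weakly in probability to $\mathcal N(0,\Sigma)$.*

*In particular, for $h=\ell/\sqrt n$ and $\theta\sim\pi_n$,*
$$
n^{1/4}(\theta-\theta_*)\Longrightarrow\mathcal N(0,\ell\Sigma).
$$

*Proof.* By (2) and the assumptions on $h$, almost surely $\gamma=o(\sqrt h)$. Fix such a data sequence.

*Tightness.* By Lemma 3.2(3), the second term in the parentheses of Lemma 3.4 is at most $C\gamma^2$. Lemma 3.2(2) bounds the first term. For small $\gamma$, half of that bound absorbs $C\gamma|y|$ at the cost of another $C\gamma^2$. With (3), we obtain
$$
Q_nV(\theta)-V(\theta)\le-ch\min\{1,|\theta-\theta_*|^2\}+Ch^2. \tag{6}
$$
Lemma 2.2 gives the first claim, together with
$$
\int\min\{1,|\theta-\theta_*|^2\}\,d\pi_n\le Ch.
$$
Thus $Y=(\theta-\theta_*)/\sqrt h$ is tight under $\pi_n$.

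*The generator.* Let $Y$ range over a compact set, so that $y=\sqrt h\,JY+o(\sqrt h)$ uniformly. Put $\chi_0=1\{G(u)>u\cdot y\}$. Lemmas 3.3 and 3.2(3) give $\Pr(\chi\ne\chi_0\mid R,N,U)\le C\gamma W$, and hence
$$
\mathbb E\big[(1+R^2)|\chi-\chi_0|\big]\le C\gamma=o(\sqrt h).
$$
The function $G$ is odd and nonzero almost everywhere. Every even integrable function therefore has half of its integral on $\{G>0\}$. With $B=\kappa KJ$, Lemma 3.2 now yields
$$
\mathbb E\chi\to\tfrac12,\qquad
\mathbb E[Z\chi]=\kappa v(y)+o(\sqrt h)=-\sqrt h\,BY+o(\sqrt h),\qquad
\mathbb E[ZZ^T\chi]\to\tfrac12I. \tag{7}
$$
One iteration maps $Y$ to $Y+\sqrt h\,Z\chi$. For $f\in C_c^\infty$, Taylor's formula gives
$$
h^{-1}\,\mathbb E\big[f(Y+\sqrt h\,Z\chi)-f(Y)\big]\longrightarrow\mathcal Lf(Y). \tag{8}
$$
The convergence is uniform over all $Y\in\mathbb R^d$. Indeed, the first- and second-order terms vanish off the support of $f$, and the remainder contributes $O(\sqrt h)$ everywhere. The matrix $B$ is similar to $\kappa J^{1/2}KJ^{1/2}$, so its eigenvalues are positive.

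*The invariant distribution.* The left side of (8) integrates to zero under $\pi_n$. By Lemma 2.3, every weak limit of the laws of $Y$ is $\mathcal N(0,\Sigma)$. The claim on the acceptance rate follows from (7) and tightness.

*The finite run.* Summing (6) along the chain gives
$$
\frac1k\sum_{j<k}\mathbb E\min\{1,|\theta_j-\theta_*|^2\}\le Ch+\frac{CV(\theta_0)}{kh}=O(h).
$$
The empirical distributions $\hat\nu_n$ of the $Y_j$ therefore have tight means, so they are tight as random measures. By (8),
$$
\int\mathcal Lf\,d\hat\nu_n=\frac{f(Y_k)-f(Y_0)-\mathcal M_k}{kh}+o(1),
$$
where $\mathcal M$ is a martingale whose increments have variance at most $Ch$. Since $kh\to\infty$, the right side tends to zero in probability.

Apply this to a countable family of test functions that is $C^2$-dense among those supported in each ball of integer radius. Every limit in distribution of $\hat\nu_n$ then satisfies the hypothesis of Lemma 2.3 almost surely, which proves the third claim. ∎

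The third claim covers a run with the standard tuning and a fixed privacy budget. The limit does not depend on $\tau$, so the effect is present even without privacy noise. Every ball of radius $o(\sqrt h)$ has vanishing mass under $\pi_n$. Hence $\pi_n$ is asymptotically at total variation distance one from any distribution that concentrates at rate $n^{-1/2}$, wherever that distribution is centred.

The hypothesis of Theorem 3.5 is generic.

**Theorem 3.6.** *Fix $d\ge2$ and $b>0$. Equip the probability densities with finite first moment with the norm $\|f\|=\int(1+|x|)|f(x)|\,dx$. The densities that satisfy (A2) and have a regular $H$ form an open dense set.*

*Proof.* The proof uses Sard's theorem and the Fourier slice theorem, and is given in Appendix B. ∎

In the Gaussian location model, the fourth-root rate is thus generic for every clip bound. It also occurs in well-specified models of every dimension $d\ge2$. To see this, truncate one of the positive regular densities of Appendix B to a large ball, which preserves regularity and contains the centre in its interior. Then take the exponential family that the truncated density generates.

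The usual concentration survives when $H$ is linear on the directions that are proposed.

**Theorem 3.7.** *Let $h\asymp n^{-1/2}$, and assume one of the following.*

1. *$H$ is linear.*
2. *The proposal adds $\mathcal N(0,h^2)$ to one uniformly chosen coordinate, and $m_*$ is redefined as $(H(e_1),\dots,H(e_d))$.*

*If $m_*=\nabla A(\theta_*)$, then almost surely a unique invariant distribution $\pi_n$ exists for large $n$, and*
$$
\int\min\{1,|\theta-\theta_*|\}\,d\pi_n=O_P(n^{-1/2}).
$$

*Proof.* In the second case, take $\omega$ uniform on $\{\pm e_i\}$ and $R$ half-normal. The proofs of Lemmas 3.3 and 3.4 are unchanged. In both cases $G=0$ on the support of $\omega$, so
$$
y\cdot v(y/2)=-\tfrac12\int|u\cdot y|\,d\omega\le-c|y|.
$$
For small $\gamma$, Lemma 3.4 and (3) give $Q_nV-V\le-ch\min\{1,|\theta-\theta_*|\}+Ch\gamma$. Apply Lemma 2.2 and (2). ∎

Both models in the clipping experiment of [13] have centrally symmetric scores at the true parameter. That experiment therefore did not probe the effect in Theorem 3.5.

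We turn to DP-HMC. Its proposals point towards the zero of the clipped gradient, which causes a different failure. Let the prior be differentiable, let $L$ and $M$ be fixed, and take $\eta=\eta_0/\sqrt n$ and $\tau_g=O(\sqrt n)$. Assume that
$$
\bar g(\theta)=\mathbb E_P\operatorname{clip}_{b_g}(x-\nabla A(\theta))
$$
has a zero $\theta_g$ at which it is differentiable, with derivative $-J_g$. Started from rest, the leapfrog with step $\eta_0$ and force $-J_gz$ maps $z$ to $\Gamma z$, where
$$
\Gamma=T_L\big(I-\tfrac12\eta_0^2M^{-1}J_g\big)
$$
and $T_L$ is the Chebyshev polynomial. Assume that $\Gamma-I$ is invertible. When $J_g$ is invertible, this excludes only finitely many $\eta_0$. Put
$$
G_g(u)=H(u)-u\cdot\nabla A(\theta_g),\qquad
\mathcal C=\left\{e\in S:G_g\!\left(\frac{(\Gamma-I)e}{|(\Gamma-I)e|}\right)<0\right\}.
$$

**Theorem 3.8.** *If $H$ is not linear, then $\mathcal C$ is nonempty and open. If $G_g\ne0$ almost everywhere, then $\omega(\mathcal C)=1/2$. For each $e\in\mathcal C$ there are $c,C,r_0>0$ such that, almost surely for large $n$, the probability that DP-HMC accepts a proposal from $\theta_g+re$ is at most $\exp(-cnr^2)$ for all*
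$$
C\sqrt{\ln n/n}\le r\le r_0.
$$

*Proof.* The claims about $\mathcal C$ hold because $G_g$ is odd, continuous and not identically zero.

Let $w=(\Gamma-I)e$, and fix a small $\alpha>0$. In terms of $q=p/\sqrt n$, the leapfrog has step $\eta_0$ and force $g/n$. The initial momentum $q_0$ and the $L+1$ rescaled noise vectors are Gaussian with covariances $O(1/n)$. Outside an event of probability $C\exp(-c\alpha^2nr^2)$, all of them have norm at most $\alpha r$.

The clipped gradients are bounded and uniformly Lipschitz in $\theta$. Hoeffding's inequality on a net and the Borel–Cantelli lemma give $|g/n-\bar g|=O(\sqrt{\ln n/n})$ almost surely, uniformly near $\theta_g$. For any fixed $C_1$, we may therefore choose the constants in the range of $r$ so that
$$
|g(\theta)/n+J_g(\theta-\theta_g)|\le\alpha r\quad\text{whenever }|\theta-\theta_g|\le C_1r.
$$
Take $C_1$ large. Induction over the finitely many updates keeps the trajectory within $C_2\alpha r$ of the linear one, with $C_1,C_2$ independent of $\alpha\le 1$. In particular, $|\theta'-\theta-rw|\le C_2\alpha r$.

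Let $u=(\theta'-\theta)/|\theta'-\theta|$ and $s=(A(\theta')-A(\theta))/|\theta'-\theta|$. For small $\alpha$ and $r_0$, the number $H(u)-s$ is close to $G_g(w/|w|)<0$. Lemma 2.1 and (2) give $\psi_n(u,s)\le-c$, so $\lambda(\theta,\theta')\le-cnr$.

The kinetic energy decreases by at most $\frac n2q_0^TM^{-1}q_0\le Cnr^2$. Since $\min\{1,e^t\}\le e^t$ and $\mathbb E\exp(\sigma N-\sigma^2/2)=1$, the acceptance probability given the trajectory is at most $\exp(-cnr+Cnr^2)$. Decreasing $r_0$ and adding the exceptional event proves the claim. ∎

A fixed privacy budget allows $O(\tau_g^2)=O(n)$ iterations [13]. If $r\le r_0$ exceeds a large multiple of $\sqrt{\ln n/n}$, such a run therefore never moves, with probability tending to one.

This trapping occurs even when the integrator is stable. Take $A(\theta)=|\theta|^2/2$, $M=I$ and $\eta_0<2$. Along an eigenvector of $J_g$ with eigenvalue $j\in(0,1]$, the linear leapfrog conserves $q^2+j(1-\eta_0^2j/4)z^2$. From rest, it therefore does not increase the energy $(q^2+z^2)/2$ of a posterior centred at $\theta_g$.

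## 4 Examples

We verify regularity in two examples with $d=2$ and an arbitrarily small clipped fraction. We write $u=(\cos\phi,\sin\phi)$.

**Gaussian model.** Let $A(\theta)=|\theta|^2/2$, and let $w_1,w_2,w_3$ be unit vectors at angles of $120^\circ$ to each other. For $0<\varepsilon<1$, take
$$
P=(1-\varepsilon)\,\mathcal N(0,I)+\frac\varepsilon3\sum_{j=1}^3\delta_{2bw_j},\qquad\rho=\Pr(|N|<b).
$$
The Gaussian component ensures (A2). The convex function $\Phi$ is invariant under rotation by $120^\circ$, so $0$ is a centre.

The largest of the numbers $u\cdot w_j$ is at least $1/2$, and the smallest is at most $-1/2$. Their clipped contributions cancel. Hence $\psi(u,0)=\frac\varepsilon3\operatorname{clip}_b(2bt)$, where $t$ is the middle number, and $H$ vanishes exactly in the six directions orthogonal to some $w_j$.

In those directions the other two atoms project to $\pm\sqrt3\,b$, so $\psi$ is smooth nearby. Implicit differentiation gives
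$$
|\nabla_SG|=\vartheta:=\frac{2b\varepsilon}{3(1-\varepsilon)\rho+\varepsilon}.
$$
Thus $H$ is regular and $K=\frac3{2\pi\vartheta}I$. With $\kappa=\sqrt{\pi/2}$ and $h=\ell/\sqrt n$, Theorem 3.5 gives
$$
n^{1/4}\theta\Longrightarrow\mathcal N\left(0,\frac{\sqrt{2\pi}\,\ell\vartheta}6I\right).
$$
The chain and the posterior both concentrate at $0$, but the asymptotic variance of the chain is larger by a factor $\sqrt{2\pi n}\,\ell\vartheta/6$. The limiting clipped fraction is at most $\varepsilon+1-\rho$.

**Bernoulli model.** Let $x$ consist of two independent $\mathrm{Bernoulli}(\varepsilon)$ variables, modelled correctly in logit coordinates, and let $b=1/2$. For small $\varepsilon$, the atom at the origin ensures (A2). Solving the piecewise linear equation $\psi(u,s)=0$ shows that, as $\varepsilon\to0$,
$$
H(u)/\varepsilon\to H_0(u)=\operatorname{clip}_{1/2}(u_1)+\operatorname{clip}_{1/2}(u_2).
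$$
The convergence is uniform. It is in $C^1$ away from the directions where $|u_1|$, $|u_2|$ or $|u_1+u_2|$ equals $1/2$.

Put $a=(\frac12+\sin15^\circ)/(\cos15^\circ+\sin15^\circ)\approx0.6196$ and $G_0=H_0-a(u_1+u_2)$.

- On $[-45^\circ,-30^\circ]$, $G_0=-a(u_1+u_2)$ vanishes only at $-45^\circ$.
- On $[-30^\circ,30^\circ]$, $G_0=\frac12+(1-a)\sin\phi-a\cos\phi$ has positive derivative and vanishes at $15^\circ$.
- On $[30^\circ,45^\circ]$, $G_0\ge1-a\sqrt2>0$.

By oddness and the symmetry $u_1\leftrightarrow u_2$, the function $G_0$ has six simple zeros spaced by $60^\circ$. Hence $\int u\operatorname{sign}G_0\,d\omega=0$, so $H_0$ is regular with centre $(a,a)$. By Lemma 3.2(4), $H$ is regular for all small $\varepsilon$, with centre in $(0,1)^2=\nabla A(\mathbb R^2)$. Theorem 3.5 applies, and the limiting clipped fraction is at most $2\varepsilon$.

## 5 Discussion

**Limitations.** Our results are asymptotic in $n$, with the dimension and clip bound fixed. The Gaussian example shows that the inflation becomes visible only at large $n$ when the asymmetry is weak. We treat natural exponential families, and (A1) excludes most non-conjugate Gaussian priors. Theorem 3.7 restores the rate of concentration, but does not remove the bias of the Huber location. For DP-HMC we prove trapping and do not identify the invariant distribution.

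**Future research.** When the residual has degenerate zeros, the restoring force $v$ need not be linear at the origin, and other rates may occur. Outside exponential families, the limiting drift need not come from a convex function, so even concentration at a single point is unclear. It would also be useful to know how fast $b$ must grow with $n$ to recover the posterior.

## 6 Conclusion

We showed in Section 3 that clipping log-likelihood ratios generically changes the concentration rate of DP-penalty from $n^{-1/2}$ to $n^{-1/4}$, and that it can freeze DP-HMC. The examples of Section 4 show that a small clipped fraction does not prevent this. Symmetry of the data, or updating one coordinate at a time, preserves the usual rate for DP-penalty.

## Appendix A: Huber Locations

*Proof of Lemma 2.1.* The function $\psi$ is continuous, and is nonincreasing in $s$ with limits $b$ and $-b$. By (A2), it changes sign strictly at each zero. The zero is therefore unique and continuous in $u$. Oddness follows from $\psi(-u,-s)=-\psi(u,s)$.

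There is a $\rho>0$ such that $P(|u\cdot x-H(u)|<b-\rho)\ge\rho$ for all $u$. Otherwise a convergent sequence of directions and Fatou's lemma would contradict (A2). It follows that $\pm\psi(u,H(u)\mp t)\ge\rho t$ for $0\le t\le\rho$. Monotonicity handles larger $t$. ∎

*Proof of Lemma 3.2.* By oddness,
$$
2v(y)=\int u\operatorname{sign}(G(u)-u\cdot y)\,d\omega,
$$
so $-2v(y)$ is a subgradient of $\Phi$ at $m_*+y$. The set $\mathcal Z$ is a compact $C^1$ hypersurface of $S$, and is therefore null. Hence $\Phi$ is differentiable at $m_*$, and $v(0)=0$.

Cover $\mathcal Z$ by finitely many relatively compact $C^1$ coordinate boxes $u=u(z,r)$ in which $r=G(u)$. Take a partition of unity near $\mathcal Z$ subordinate to them. Outside any neighbourhood of $\mathcal Z$, $|G|$ is bounded below.

(1) Let $y=te_t$, with $t\downarrow0$ and unit vectors $e_t\to e$. Then
$$
\frac{v(y)}t=\frac1t\int u\,\big(1\{G>t\,u\cdot e_t\}-1\{G>0\}\big)\,d\omega.
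$$
Substitute $r=tr'$ in each box. The integrand vanishes for $|r'|>1$, so dominated convergence applies. In the limit, the integral over $r'$ is $-u(u\cdot e)$, evaluated at $u(z,0)$. By the coarea formula, the remaining integrals over $z$ sum to $-Ke$. This proves the expansion.

If $e^TKe=0$ for some $e\ne0$, then $\mathcal Z\subset e^\perp$. The function $G$ then has a constant sign on the connected hemisphere $\{u\cdot e>0\}$, and the opposite sign on the other hemisphere. This contradicts $e\cdot v(0)=0$.

(2) For each real $a$, the function $r\mapsto a\,1\{G>ra\}$ is nonincreasing. Hence $r\mapsto e\cdot v(re)$ is nonincreasing for every unit vector $e$. Together with (1), this gives $e\cdot v(re)\le-c\min\{r,1\}$, and the stated bound follows. The subgradient inequality gives, for $y\ne0$,
$$
\Phi(m_*+y)\ge\Phi(m_*+y/2)-y\cdot v(y/2)>\Phi(m_*).
$$

(3) For small $|y|$, the derivative of $r-u(z,r)\cdot y$ in $r$ is at least $1/2$ in every box. Each box thus contributes at most $Ct$. The complement of the boxes contributes nothing for small $t$ and $|y|$. For $t$ bounded below, the claim is trivial.

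(4) The functions $\Phi_j$ converge uniformly to $\Phi$, which is coercive and has a unique minimiser. Their minimisers therefore converge to $m_*$. The residuals then converge uniformly, and in $C^1$ near $\mathcal Z$. Their zeros eventually lie in a neighbourhood of $\mathcal Z$ on which their gradients do not vanish. ∎

## Appendix B: Genericity

We first show that regular functions are dense, and then realise them by perturbing the data distribution.

**Lemma B.1.** *For $d\ge2$, regular functions are $C^\infty$-dense among the odd smooth functions on $S$.*

*Proof.* Odd polynomials are dense, and adding a small multiple of $u_1^3$ makes a linear one nonlinear on $S$. We may therefore assume that $H$ is a nonlinear odd polynomial. Let $m_*$ be a centre. Its residual $G$ is nonzero almost everywhere, so $\varsigma=\operatorname{sign}G$ satisfies $\int u\,\varsigma\,d\omega=0$.

The function $H(u)-u\cdot m$ has a degenerate zero at $u$ only if $m=H(u)u+\nabla_SH(u)$. Such $m$ form a null set by Sard's theorem. Choose $m_j\to m_*$ outside this set, and put $G_j(u)=H(u)-u\cdot m_j$. Then $\varsigma_j=\operatorname{sign}G_j$ converges to $\varsigma$ almost everywhere. We deform the sphere slightly to make $m_j$ a centre.

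Consider smooth tangent vector fields with $X(-u)=-X(u)$. We claim that the linear map
$$
X\mapsto\Big(\int\varsigma\operatorname{div}(u_iX)\,d\omega\Big)_{i=1}^d \tag{9}
$$
is onto $\mathbb R^d$. Otherwise some $e\ne0$ satisfies $\int\varsigma\operatorname{div}((u\cdot e)X)\,d\omega=0$ for all such $X$. Every smooth field compactly supported in $\{u\cdot e>0\}$ agrees there with some $(u\cdot e)X$, and the two hemispheres contribute equally to the integral. So $\varsigma$ has zero distributional gradient on this hemisphere, and is constant there. This contradicts $\int(u\cdot e)\varsigma\,d\omega=0$.

Choose $X_1,\dots,X_d$ whose images under (9) form a basis. For $t\in\mathbb R^d$, let $\Psi_t$ be the time-one flow of $\sum_it_iX_i$, which is an odd diffeomorphism of $S$. Define
$$
F_j(t)=\int u\,\varsigma_j(\Psi_t^{-1}u)\,d\omega=\int\Psi_t(u)\operatorname{Jac}\Psi_t(u)\,\varsigma_j(u)\,d\omega,
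$$
and define $F$ in the same way from $\varsigma$. The second expression shows that $F_j\to F$ in $C^1$ near $0$. Moreover, $F(0)=0$, and $DF(0)$ is invertible by the choice of the $X_i$. The inverse function theorem gives $t_j\to0$ with $F_j(t_j)=0$.

Set $H_j(u)=u\cdot m_j+G_j(\Psi_{t_j}^{-1}u)$. The equation $F_j(t_j)=0$ says that $m_j$ is a centre of $H_j$. The residual has only nondegenerate zeros, and $H_j\to H$ in $C^\infty$. ∎

*Proof of Theorem 3.6.* We begin with openness. For a density with finite first moment, $\psi$ is $C^1$. Its derivative in $s$ is $-P(|u\cdot x-s|<b)$, and its gradient in $u$ is the tangential part of $\mathbb E_P[x\,1\{|u\cdot x-s|<b\}]$. The map $f\mapsto\psi$ is therefore Lipschitz into $C^1(S\times\mathbb R)$.

Under (A2), $\partial_s\psi\le-c$ near the graph of $H$, and $|\psi|\ge c$ away from it. Hence (A2) is an open condition, and $H\in C^1(S)$ depends continuously on $f$ by the implicit function theorem. Openness follows from Lemma 3.2(4).

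For density, it suffices to approximate densities of the form $f=(1-\varepsilon)f_1+\varepsilon f_2$, where $\varepsilon>0$, $f_1\in C_c^\infty$ and $f_2(x)\propto(1+|x|^2)^{-(d+2)/2}$. For these, $\psi$ is smooth and $\partial_s\psi<0$, so $H$ is smooth. Take regular $H_j\to H$ from Lemma B.1, and let
$$
a_j(u)=-\psi(u,H_j(u)).
$$
These functions are odd and tend to zero in $C^\infty$.

The function $\operatorname{clip}_b$ is odd and is not a polynomial, so its distributional Fourier transform is not supported at zero. There is thus a real odd Schwartz function $\varphi$ with $\hat\varphi\in C_c^\infty(\mathbb R\setminus\{0\})$ and $\int\operatorname{clip}_b(t)\varphi(t)\,dt=1$. Define $\zeta_j$ on $\mathbb R^d$ through its Fourier transform,
$$
\hat\zeta_j(ru)=a_j(u)\,e^{-irH_j(u)}\,\hat\varphi(r),\qquad r\in\mathbb R,\ u\in S.
$$
By oddness, this is consistent under $(r,u)\mapsto(-r,-u)$. It defines a real Schwartz function with integral zero, and $\zeta_j\to0$ in the Schwartz topology. Since $f(x)\ge c(1+|x|)^{-d-2}$, the function $f+\zeta_j$ is a positive probability density for large $j$, and $\|\zeta_j\|\to0$.

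By the Fourier slice theorem, the projection of $\zeta_j$ on the direction $u$ is $t\mapsto a_j(u)\varphi(t-H_j(u))$. Therefore
$$
\int\operatorname{clip}_b\big(u\cdot x-H_j(u)\big)\,(f+\zeta_j)(x)\,dx=\psi(u,H_j(u))+a_j(u)=0.
$$
The density $f+\zeta_j$ satisfies (A2) because it is positive, and its Huber locations are given by the regular function $H_j$. ∎
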